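# A universal cutoff for moment corrections to the Bernstein–Chernoff bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the moment generating function of a random variable $Y$ is dominated on $(0,\infty)$ by that of a reference variable $Z$, and that the first $k$ moments of $Y$ and $Z$ agree. For $k=1$, Pinelis's converse to a reverse AM–GM inequality improves the Bernstein–Chernoff bound on $\mathsf P(Y\ge y)$. We determine how far such improvements can go. For $k=2m-1$ and $y$ beyond the largest node $\xi_m$ of the $m$-point Gauss quadrature of $Z$, we give the exact bound and an extremal distribution. Our main result concerns sequences of reference laws whose optimal exponential tilts are asymptotically normal, in the sense of moment generating functions, on a scale $d$ much larger than the reciprocal of the tilt parameter. The ratio of the exact bound to the Bernstein–Chernoff bound is then $\Psi((y-\xi_{\lceil k/2\rceil})/d)+o(1)$ uniformly in $k$, where $\Psi(s)=\inf_u e^{u^2/2}\Phi(s-u)$. We locate this cutoff explicitly for the Bennett–Hoeffding bound and, to first order and under a solvability condition, for linear deviations of non-lattice i.i.d. sums.

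## 1. Introduction

Let $Z$ be a nondegenerate random variable (r.v.) whose moment generating function (m.g.f.) $M(\lambda):=\mathsf Ee^{\lambda Z}$ is finite near $0$. Any r.v. $Y$ such that
$$\mathsf Ee^{\lambda Y}\le M(\lambda)\quad\text{for all }\lambda>0\tag{1.1}$$
satisfies the Bernstein–Chernoff inequality
$$\mathsf P(Y\ge y)\le Q(y):=\inf_{\lambda>0}e^{-\lambda y}M(\lambda).$$
A normal $Z$ gives the sub-Gaussian bound. A centered and rescaled Poisson $Z$ gives the Bennett–Hoeffding bound.

Pinelis [12] found the largest possible value $p_{\mu,v}$ of $\mathsf P(X\ge v)$ for a positive r.v. $X$ with geometric mean $1$ and arithmetic mean at most $\mu$. (We let $p_{\mu,v}:=1$ for $v\le\mu$.) For $X=e^{\lambda Y}$, fixing the geometric mean amounts to fixing $\mathsf EY$. So, if $\mathsf EY=\mathsf EZ=0$, then
$$\mathsf P(Y\ge y)\le\inf_{\lambda>0}p_{M(\lambda),\,e^{\lambda y}}.\tag{1.2}$$
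He observed that the gain over $Q(y)$ is modest in the sub-Gaussian case, and showed that it can be arbitrarily large in the Bennett–Hoeffding case.

To see how far this method can be taken, let us fix not only $\mathsf E\ln X$ but any number of moments of $\ln X$. Let $\mathcal Y_k$ be the class of r.v.'s $Y$ satisfying (1.1) and $\mathsf EY^j=\mathsf EZ^j$ for $j=1,\dots,k$, and let
$$P_k(y):=\sup\{\mathsf P(Y\ge y)\colon Y\in\mathcal Y_k\}.$$
Then $Q(y)\ge P_1(y)\ge P_2(y)\ge\dots\ge\mathsf P(Z\ge y)$.

It turns out that the bound in (1.2) equals $P_1(y)$. Our main result is that, under a central limit assumption on the tilted law, the ratio $P_k(y)/Q(y)$ stays near $1$ until the largest Gauss node approaches $y$, and then falls to $0$ along a curve that does not depend on $Z$.

The two kinds of information have long been studied separately. With moments alone, the exact bounds are those of Chebyshev, Markov, and Stieltjes [1, 6]; see [2, 8] for probabilistic uses and [11] for a comparison of moment bounds with $Q(y)$. Part (I) of Theorem 2.1 is an application of the classical method of canonical representations [6]. Light [7] uses higher moments to lower the bound on the m.g.f. itself. Polyanskiy and Wu [14] use Gauss quadrature to approximate the normal m.g.f. I do not know of an earlier cutoff theorem for the combined problem with a general reference law.

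Our lower bounds concern what can be deduced from (1.1) and moments of $Y$. For sums of bounded independent summands, other information yields further improvements [3, 13, 17].

## 2. Basic results and discussion

Let $\pi_m$ be the monic orthogonal polynomial of degree $m$ for the law of $Z$, with zeros $\xi_m:=t_1>\dots>t_m$. Let
$$h_j:=\mathsf E\pi_j(Z)^2,\qquad K_m(x):=\sum_{j=0}^{m-1}\frac{\pi_j(x)^2}{h_j}.$$
If $Z$ takes only $N$ values, these definitions apply for $m\le N$, and we let $\xi_m:=\xi_N=\max Z$ for $m>N$.

Let $R_\lambda(x)$ be $e^{\lambda x}$ minus the polynomial of degree at most $2m-1$ that matches $e^{\lambda x}$ and its first derivative at $t_1,\dots,t_m$. For $y>\xi_m$, let
$$r(\lambda):=\frac{\mathsf ER_\lambda(Z)}{R_\lambda(y)},\qquad q:=\inf_{\lambda>0}r(\lambda).$$

**Theorem 2.1.** *Suppose that $y>\xi_m$ and $\mathsf P(Z>y)>0$, and let $K:=K_m(y)$.*

(I) *For each $p\in(0,1/K)$ there is a r.v. $Y_p$ with the same first $2m-1$ moments as $Z$ that takes $m+1$ values, the largest of which is $y$ and has probability $p$. One has*
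$$P_{2m-1}(y)=\inf_{\lambda>0}p(\lambda),\qquad p(\lambda):=\sup\{p\in(0,1/K)\colon\mathsf Ee^{\lambda Y_p}\le M(\lambda)\}.$$

(II) *The supremum defining $P_{2m-1}(y)$ is attained by $Y_p$ with $p=P_{2m-1}(y)$.*

(III) *The following bounds, whose ratio is at most $2$, hold:*
$$\frac q{1+qK}\le P_{2m-1}(y)\le\min\Big(q,\frac1K\Big).\tag{2.1}$$

**Remark 2.2.** Let $m=1$ and $\mathsf EZ=0$. Then $K=1$, and $Y_p$ takes the values $y$ and $-py/(1-p)$. The r.v.'s $e^{\lambda Y_p}$ are the right-tail extremizers of [12, Theorem 2.1], so $p(\lambda)=p_{M(\lambda),e^{\lambda y}}$. Thus (1.2) is exact. In particular, the sub-Gaussian bound $P_{\rm opt}$ of [12] cannot be lowered, since a sum may have only one term. Also, $r(\lambda)=(M(\lambda)-1)/(e^{\lambda y}-1-\lambda y)$ is the simple bound of [12], and (2.1) is a nonasymptotic counterpart of the relation $p_v-q_v/(1+q_v)\to0$ proved there.

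Now let $Z$ and $y$ depend on an index $n\to\infty$, which we suppress. Call the sequence $(Z,y)$ *regular* if the infimum defining $Q(y)$ is attained at some $\lambda_*>0$ and there are numbers $d>0$ such that
$$\lambda_*d\to\infty\quad\text{and}\quad e^{-uy/d}\,\frac{M(\lambda_*+u/d)}{M(\lambda_*)}\to e^{u^2/2}\quad\text{for each real }u.\tag{2.2}$$
The second condition says that, under the tilted law, the m.g.f. of $(Z-y)/d$ tends to the standard normal one. With $\Phi$ the standard normal distribution function, let
$$\Psi(s):=\inf_{u\in\mathbb R}e^{u^2/2}\,\Phi(s-u).$$

The main result is the following.

**Theorem 2.3.** *For every regular sequence,*
$$\sup_{k\ge1}\Big|\frac{P_k(y)}{Q(y)}-\Psi\Big(\frac{y-\xi_{\lceil k/2\rceil}}d\Big)\Big|\to0.$$

**Remark 2.4.** Letting $u\to\infty$ shows that $\Psi=0$ on $(-\infty,0]$. Since
$$e^{u^2/2}\Phi(s-u)=\int_{-s}^\infty e^{-uz}\,d\Phi(z),\tag{2.3}$$
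we have $2\Phi(s)-1\le\Psi(s)\le\Phi(s)$ for $s>0$. As an infimum of continuous, increasing, log-concave functions, $\Psi$ is upper semicontinuous, nondecreasing, and log-concave. Hence it is continuous on $\mathbb R$, with $\Psi(\infty)=1$.

**Remark 2.5.** Theorem 2.3 requires no density and no asymptotics of the orthogonal polynomials. The profile arises because, for $\lambda$ near $\lambda_*$, the ratio $r(\lambda)$ behaves like $\mathsf E[e^{\lambda(Z-y)};Z>\xi_m]$. In this sense, the moments account for exactly the part of the m.g.f. that comes from the left of $\xi_m$.

## 3. Applications: limits to improvements of exponential bounds

### 3.1. The Bernstein–Chernoff bound for sums of i.i.d. r.v.'s

Let $Z=X_1+\dots+X_n$, where the $X_i$ are i.i.d., nondegenerate, and zero-mean, with $\kappa(\lambda):=\ln\mathsf Ee^{\lambda X_1}$ finite near $0$. Let $I$ be the Legendre transform of $\kappa$, and let $\mathcal A$ be the image under $\kappa'$ of the interior of $\{\kappa<\infty\}$. On the open interval $\mathcal A$, the function $I$ is analytic and $I''>0$.

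Let $y=na$, where $a$ stays in a compact subset of $\mathcal A$ and $a\sqrt n\to\infty$. Then $Q(y)=e^{-nI(a)}$, and Taylor's formula gives (2.2) with $\lambda_*=I'(a)$ and $d^2=n\kappa''(\lambda_*)$. So Theorem 2.3 covers both moderate and large deviations, whether or not $X_1$ is lattice. For linear deviations in the non-lattice case, we can compute the critical number of moments.

**Proposition 3.1.** *Let $X_1$ be non-lattice, and fix a positive $a\in\mathcal A$. Suppose that some negative $a'\in\mathcal A$ satisfies*
$$\int I'(v)\,\omega(dv)=0,\quad\text{where }\ \omega(dv):=\frac{dv}{\pi\sqrt{(v-a')(a-v)}}\ \text{ on }(a',a),\tag{3.1}$$
*and let $\alpha:=\int vI'(v)\,\omega(dv)$. Then, for each $\varepsilon>0$,*
$$e^{nI(a)}P_k(na)\to\begin{cases}1&\text{if }1\le k\le(\alpha-\varepsilon)n,\\0&\text{if }k\ge(\alpha+\varepsilon)n.\end{cases}$$

By the intermediate value theorem, (3.1) is solvable for all small $a$, and for all $a$ if $\mathcal A$ is unbounded below. For centered standard exponential summands, $1+a'=1/(1+a)$ and $\alpha=a^2/(2+2a)$.

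### 3.2. The Bennett–Hoeffding bound

For $\sigma>0$, $b\ge0$, and $y>0$, let
$$M(\lambda)=\exp\Big\{\frac{\sigma^2}{b^2}(e^{\lambda b}-1-\lambda b)\Big\},\qquad\tau:=\frac{2y}{\sigma+\sqrt{\sigma^2+by}}.\tag{3.2}$$
For $b=0$ this means $M(\lambda)=e^{\lambda^2\sigma^2/2}$. For $b>0$, $Q(y)$ is the Bennett–Hoeffding bound. Here the whole transition is explicit.

**Proposition 3.2.** *Under (3.2), as $\tau\to\infty$,*
$$\frac{P_k(y)}{Q(y)}=\Psi\big(\tau-\sqrt{2k}\big)+o(1)$$
*uniformly in $k\ge1$, $\sigma>0$, and $b\ge0$.*

For $k=1$ there is also a sharp nonasymptotic limit.

**Proposition 3.3.** *Assume (3.2) with $b>0$.*

(I) *If $y\le b$, then $P_1(y)=\sigma^2/(\sigma^2+y^2)$.*

(II) *If $y\ge b$, then $P_1(y)\ge Q(y)/e$, and the constant $e$ is the best possible.*

So the arbitrarily large gains found in [12] can occur only for $y<b$. In that range, no bound based on (1.1) and the mean can beat Cantelli's inequality.

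## 4. Proofs

We use the standard facts on orthogonal polynomials and Jacobi matrices [1, 16]. The zeros of consecutive orthogonal polynomials strictly interlace. The Gauss weights
$$w_j=\frac1{K_m(t_j)}=\mathsf E\prod_{i\ne j}\Big(\frac{Z-t_i}{t_j-t_i}\Big)^2\tag{4.1}$$
satisfy $\sum_jw_jf(t_j)=\mathsf Ef(Z)$ for all polynomials $f$ of degree at most $2m-1$.

Also, $R_\lambda=\pi_m^2D_\lambda$, where $D_\lambda(x)$ is the divided difference of $e^{\lambda\,\cdot}$ at $t_1,t_1,\dots,t_m,t_m,x$. The function $D_\lambda$ is nonnegative for all real $\lambda$, and it is positive and increasing for $\lambda>0$. The same holds with any other $m$ real nodes.

**Proof of Theorem 2.1.** For $p\in(0,1/K)$, let
$$h:=\frac{p\,\pi_m(y)^2}{1-pK},\qquad c:=y-\frac h{h_{m-1}}\,\frac{\pi_{m-1}(y)}{\pi_m(y)}.$$
Extend the $m\times m$ Jacobi matrix of $Z$ by one row and column, with new off-diagonal entry $\sqrt{h/h_{m-1}}$ and new diagonal entry $c$. Let the law of $Y_p$ be the spectral measure of this matrix at the first basis vector.

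The new entries do not affect the moments of order at most $2m-1$. The monic orthogonal polynomials of $Y_p$ are $\pi_0,\dots,\pi_m$, with squared norms $h_0,\dots,h_{m-1},h$. The values of $Y_p$ are the zeros of $(x-c)\pi_m(x)-(h/h_{m-1})\pi_{m-1}(x)$. One of them is $y$, which is the largest by interlacing, and its probability is $(K+\pi_m(y)^2/h)^{-1}=p$. Also, $\mathsf Ee^{\lambda Y_p}$ is continuous in $p$.

Let $\widetilde R_\lambda$ be the remainder defined like $R_\lambda$, but with the $m$ smaller values of $Y_p$ as nodes. For $\lambda>0$, it is nonnegative on $\mathbb R$ and increasing on $[y,\infty)$. So, for any $Y$ with the same first $2m-1$ moments as $Z$,
$$\mathsf Ee^{\lambda Y}-\mathsf Ee^{\lambda Y_p}=\mathsf E\widetilde R_\lambda(Y)-p\widetilde R_\lambda(y)\ge\big(\mathsf P(Y\ge y)-p\big)\widetilde R_\lambda(y).$$
Therefore $\mathsf Ee^{\lambda Y_p}$ increases in $p$. Moreover, if $Y\in\mathcal Y_{2m-1}$, then $Y_p\in\mathcal Y_{2m-1}$ for all $p\in(0,1/K)$ with $p\le\mathsf P(Y\ge y)$.

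If $Y_p\in\mathcal Y_{2m-1}$, then letting $\lambda\downarrow0$ in (1.1) gives $\mathsf EY_p^{2m}\le\mathsf EZ^{2m}$. This means that $h\le h_m$, whence $p\le1/K_{m+1}(y)<1/K$. Consequently $0<P_{2m-1}(y)<1/K$ and
$$\{p\colon Y_p\in\mathcal Y_{2m-1}\}=(0,P_{2m-1}(y)].$$
This proves (I) and (II).

For $Y\in\mathcal Y_{2m-1}$, we have $R_\lambda(y)\mathsf P(Y\ge y)\le\mathsf ER_\lambda(Y)\le\mathsf ER_\lambda(Z)$, which completes the upper bound in (2.1). Since $Y_p\le y$,
$$\mathsf ER_\lambda(Y_p)\le hD_\lambda(y)=\frac p{1-pK}\,R_\lambda(y).$$
For $p=q/(1+qK)$, the right side is $qR_\lambda(y)\le\mathsf ER_\lambda(Z)$. So this $Y_p$ satisfies (1.1), which proves the lower bound. $\square$

The proof of Theorem 2.3 rests on six lemmas. The first three are nonasymptotic, and Lemma 4.1 is a classical inequality of Chebyshev–Markov–Stieltjes type. Write
$$G(\lambda):=\sum_jw_je^{\lambda t_j},\qquad L(x):=\frac{2\pi_m'(x)}{\pi_m(x)}=\sum_j\frac2{x-t_j}.$$
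The function $L$ decreases on $(\xi_m,\infty)$.

**Lemma 4.1.** *For all real $\lambda$, $G(\lambda)\le M(\lambda)$. For $\lambda>0$, $G(\lambda)\ge\mathsf E[e^{\lambda Z};Z\le\xi_m]$, and hence $\mathsf ER_\lambda(Z)\le\mathsf E[e^{\lambda Z};Z>\xi_m]$.*

**Lemma 4.2.** *If $\xi_m<x'<x\le z$ and $\lambda>0$, then*
$$1-e^{-(x-x')(\lambda-L(x'))}\le e^{-\lambda z}R_\lambda(z)\le1.$$

**Lemma 4.3.** *Under the assumptions of Theorem 2.1, the function $r$ takes each value at most twice on $(0,\Lambda)$, where $\Lambda:=\sup\{\lambda\colon M(\lambda)<\infty\}$.*

The other three lemmas concern a regular sequence. The problem is invariant under increasing affine maps, so we normalize to $y=0$ and $d=1$. Write $\gamma:=\lambda_*\to\infty$ and $Q:=Q(0)=M(\gamma)$. Let $\widetilde{\mathsf P}$ be the probability measure with density $e^{\gamma Z}/Q$. By (2.2), $Z$ converges under $\widetilde{\mathsf P}$ to the standard normal law, and $e^{uZ}$ is uniformly integrable for bounded $u$ and large $n$. In particular, $\mathsf P(Z>0)>0$ for large $n$.

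**Lemma 4.4.** *Suppose that $m=m_n$ and $\xi_m\to-s<0$. Then $\gamma-L(x)\to\infty$ for each fixed $x>-s$.*

**Lemma 4.5.** *Under the same assumption, $\sup_{z\ge x}Qe^{-\gamma z}K_{m+1}(z)\to0$ for each fixed $x>-s$. Moreover, $\xi_{m+1}\to-s$.*

**Lemma 4.6.** *For each $s>0$ there is a sequence $m=m_n$ with $\xi_m\to-s$.*

Lemma 4.4 is the main step. It extracts from the central limit assumption all that we need to know about the zeros.

**Proof of Lemma 4.1.** We have $M(\lambda)-G(\lambda)=\mathsf ER_\lambda(Z)\ge0$. For $\lambda>0$, let $H$ be the polynomial of degree at most $2m-2$ that interpolates $e^{\lambda x}$ simply at $t_1$ and doubly at the other nodes. The remainder formula gives $H(x)\ge e^{\lambda x}$ for $x\le t_1$. Newton's form of $H$ gives $H(x)\ge0$ for $x\ge t_1$. It remains to note that $G(\lambda)=\mathsf EH(Z)$. $\square$

**Proof of Lemma 4.2.** As a function of $\lambda$, the interpolant is a linear combination of the functions $e^{\lambda t_j}$ and $\lambda e^{\lambda t_j}$. Interpolation also reproduces polynomials of degree less than $2m$. Hence
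$$\pi_m(\partial_\lambda)^2R_\lambda(z)=\pi_m(z)^2e^{\lambda z},\qquad\partial_\lambda^iR_\lambda(z)\big|_{\lambda=0}=0\quad(0\le i<2m).\tag{4.2}$$
Taking Laplace transforms, for $\theta>0$ we get
$$\int_0^\infty e^{-\theta\lambda}e^{-\lambda z}R_\lambda(z)\,d\lambda=\frac1\theta\prod_j\Big(\frac{z-t_j}{z-t_j+\theta}\Big)^2.$$
So $e^{-\lambda z}R_\lambda(z)=\mathsf P(T_z\le\lambda)$, where $T_z:=\sum_j(E_j+E_j')/(z-t_j)$ and the $E_j,E_j'$ are independent standard exponential r.v.'s. Since $T_z\le T_x$, Markov's inequality with $\theta=x-x'$ yields
$$\mathsf P(T_z>\lambda)\le e^{-\theta\lambda}\mathsf Ee^{\theta T_x}=e^{-\theta\lambda}\frac{\pi_m(x)^2}{\pi_m(x')^2}\le e^{-\theta(\lambda-L(x'))}.\qquad\square$$

**Proof of Lemma 4.3.** Suppose that $\Delta(\lambda):=\mathsf ER_\lambda(Z)-cR_\lambda(y)$ has three zeros in $(0,\Lambda)$. By (4.2), it also vanishes to order at least $2m$ at $0$. Apply the $2m$ factors $\partial_\lambda-t_j=e^{\lambda t_j}\partial_\lambda e^{-\lambda t_j}$ of $\pi_m(\partial_\lambda)^2$ one at a time. Before each step the function vanishes at $0$, so Rolle's theorem preserves three zeros in $(0,\Lambda)$. Thus
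$$e^{-\lambda y}\pi_m(\partial_\lambda)^2\Delta(\lambda)=\mathsf E\pi_m(Z)^2e^{\lambda(Z-y)}-c\,\pi_m(y)^2$$
has three zeros. But this function is strictly convex, since $\mathsf P(Z>y)>0$. $\square$

**Proof of Lemma 4.4.** Suppose that $L(x)\ge\gamma-C$ along a subsequence, to which we now pass. Here and below, $c$ and $C$ denote positive constants that do not depend on $n$, $j$, or $u$. Fix $x'\in(-s,\min(x,0))$ and let
$$\varepsilon:=x-x',\qquad V:=Z-x',\qquad z_j:=x'-t_j,\qquad S(u):=\sum_{i\colon z_i<u}\frac1{z_i}.$$
For large $n$, we have $c\le z_1<\dots<z_m$.

We bound each Gauss weight from both sides. If $0\le V\le\varepsilon$, then
$$\prod_i(1+V/z_i)^2=\exp\int_{x'}^ZL(v)\,dv\ge c\,e^{\gamma V},$$
and each single factor is at most $C$. Since $\widetilde{\mathsf P}(0\le V\le\varepsilon)\ge c$, formula (4.1) gives
$$w_j\ge c\,Qe^{-\gamma x'}\prod_{i\ne j}(1-z_j/z_i)^{-2}.\tag{4.3}$$
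Now fix $u\ge0$. By Lemma 4.1, (2.2), and $x'<0$, for all large $n$ and all $j$,
$$w_j\le M(\gamma-u)e^{-(\gamma-u)t_j}\le2Qe^{-\gamma x'}e^{u^2/2+(\gamma-u)z_j}.\tag{4.4}$$
We have $\ln|1-v|\le-v$ for $0<v<1$ and $\ln|1-v|\le v$ for $v>1$. Therefore
$$-2\sum_{i\ne j}\ln|1-z_j/z_i|\ge z_j\big(L(x')-4S(z_j)\big)-2.$$
Comparing (4.3) with (4.4), we obtain
$$L(x')-\gamma+u-4S(z_j)\le\frac{u^2/2+C}{z_j}\quad\text{for all }j.\tag{4.5}$$

Take first $j=1$ and $u=0$. Then $L(x')\le\gamma+C$, so that
$$\sum_i\frac{2\varepsilon}{z_i(z_i+\varepsilon)}=L(x')-L(x)\le C.$$
Hence $\sum_iz_i^{-2}$ is bounded.

Next fix $u\ge1$, and take the least $j$ with $z_j\ge u$. Then $S(z_j)=S(u)$. Since $L(x')\ge L(x)\ge\gamma-C$, inequality (4.5) gives $S(u)\ge u/8-C$. If there is no such $j$, the same bound holds for large $n$, because then $2S(u)=L(x')\ge\gamma-C$. By Fatou's lemma,
$$\liminf_n\sum_iz_i^{-2}=\liminf_n\int_0^\infty\frac{S(u)}{u^2}\,du\ge\int_1^\infty\frac{(u/8-C)_+}{u^2}\,du=\infty.$$
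This is a contradiction. $\square$

**Proof of Lemma 4.5.** Fix $x',x''$ with $-s<x'<x''<x$. For $z\ge x$, let $f(v):=\sum_{j\le m}\pi_j(v)\pi_j(z)/h_j$, so that $\mathsf Ef(Z)^2=f(z)=K_{m+1}(z)$.

By interlacing, $2\pi_j'/\pi_j\le L$ on $(\xi_m,\infty)$ for all $j\le m$. So, for large $n$ and $v\in[x',x'']$,
$$f(v)^2\ge f(z)^2e^{-(z-v)L(x')}\ge f(z)^2e^{\gamma(v-z)}e^{(x-x'')(\gamma-L(x'))}.$$
Taking expectations gives
$$1\ge Qe^{-\gamma z}K_{m+1}(z)\;e^{(x-x'')(\gamma-L(x'))}\;\widetilde{\mathsf P}(x'\le Z\le x'').$$
The first assertion now follows from Lemma 4.4.

By (4.1) and Lemma 4.1 with $m+1$ nodes, $Qe^{-\gamma z}K_{m+1}(z)\ge1$ at $z=\xi_{m+1}$. Hence $\xi_m<\xi_{m+1}<x$ for large $n$. Since $x>-s$ is arbitrary, $\xi_{m+1}\to-s$. $\square$

**Proof of Lemma 4.6.** For fixed $n$, the Gauss quadratures converge weakly to the law of $Z$ as $m\to\infty$, by the method of moments. So, if $n$ is large, then $\xi_m>0$ for some $m$.

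Let $m'$ be the least index with $\xi_{m'}\ge-s-5$. By interlacing, all the other zeros of $\pi_{m'}$ are less than $-s-5$. We claim that $\xi_{m'}<-s-1$ for large $n$.

Otherwise, along a subsequence, all zeros of $\pi_{m'}$ are at distance at least $2$ from $v:=-s-3$. Let $\lambda:=\gamma+v$. Lemma 4.1 with $m'$ nodes and (2.2) then give
$$G(\lambda)\le e^{-4}\big(e^{-2v}M(\lambda+2)+e^{2v}M(\lambda-2)\big)=(2e^{-2}+o(1))M(\lambda),$$
and also
$$G(\lambda)\ge\mathsf E[e^{\lambda Z};Z\le v]=(\tfrac12+o(1))M(\lambda).$$
Since $2e^{-2}<\frac12$, the claim follows.

Now let $m$ be the largest index with $\xi_m<-s$. By the claim, $m\ge m'$, and so $-s-5\le\xi_m<-s\le\xi_{m+1}$. By Lemma 4.5, every subsequential limit of $\xi_m$ is also a limit of $\xi_{m+1}$, and therefore equals $-s$. $\square$

**Proof of Theorem 2.3.** We keep the normalization $y=0$, $d=1$. We first show that
$$\xi_m\to-s<0\quad\Longrightarrow\quad P_{2m-1}(0)/Q\to\Psi(s).\tag{4.6}$$

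Let $F_n(u):=r(\gamma-u)/Q$. Take any convergent real sequence $u_n\to u$, and let $\lambda:=\gamma-u_n$. By Lemmas 4.2 and 4.4, $e^{-\lambda z}R_\lambda(z)\to1$ uniformly in $z\ge x$, for each fixed $x>-s$. In particular, $R_\lambda(0)\to1$. Using also $R_\lambda\ge0$ and Lemma 4.1, we get
$$(1-o(1))\,\widetilde{\mathsf E}[e^{-u_nZ};Z\ge x]\le F_n(u_n)\le(1+o(1))\,\widetilde{\mathsf E}[e^{-u_nZ};Z>\xi_m].$$
Let $n\to\infty$ and then $x\downarrow-s$. It follows that $F_n(u)\to F(u):=e^{u^2/2}\Phi(s-u)$ locally uniformly in $u$.

By (2.3), $F$ is strictly convex and tends to $\infty$ at $\pm\infty$. Let $u_0$ be its minimizer. For large $n$, we have $F_n(u_0\pm1)>F_n(u_0)$. Suppose that $F_n(u)\le F_n(u_0)$ for some $u\notin[u_0-1,u_0+1]$ with $\gamma-u\in(0,\Lambda)$. Then a value slightly above $F_n(u_0)$ would be taken three times, contrary to Lemma 4.3.

Also, $q=\inf_{(0,\Lambda)}r$, by monotone convergence at $\Lambda$. Hence
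$$q/Q=\min_{[u_0-1,\,u_0+1]}F_n\to\Psi(s).$$
By Lemma 4.5, $qK_m(0)\to0$. Now (2.1) yields (4.6).

Finally, take any sequence $k=k_n$, and let $m:=\lceil k/2\rceil$. Passing to a subsequence, assume that $-\xi_m\to s\in[-\infty,\infty]$. For $s'>0$, use Lemma 4.6 to choose $m'$ with $\xi_{m'}\to-s'$.

If $s'>s$, then eventually $m'<m$, and (4.6) gives $\limsup P_k(0)/Q\le\Psi(s')$. If $s'<s$, then eventually $m'>m$, and $\liminf P_k(0)/Q\ge\Psi(s')$. Since $0\le P_k(0)/Q\le1$, Remark 2.4 implies that $P_k(0)/Q\to\Psi(s)$. $\square$

**Proof of Proposition 3.1.** We shall show that
$$\xi_m/n\to a\quad\text{for }m:=\lceil\alpha n/2\rceil.\tag{4.7}$$
This suffices. Indeed, (3.1) can be written as $\int_0^{\pi/2}I'(a'\sin^2\theta+a\cos^2\theta)\,d\theta=0$. By the implicit function theorem, it remains solvable for nearby values of $a$, and $\alpha$ varies continuously. Apply (4.7) to values slightly below and slightly above $a$. It follows that $(na-\xi_{\lceil k/2\rceil})/\sqrt n$ tends to $+\infty$ in the first case of the proposition and to $-\infty$ in the second. Theorem 2.3 then gives the result.

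Steps 1–3 below follow the method of weighted polynomials of Mhaskar and Saff [9, 15].

*Step 1: the equilibrium measure.* For complex $z\notin[a',a]$, let
$$g(z):=\sqrt{(z-a')(z-a)}\int\frac{I'(v)}{z-v}\,\omega(dv),$$
where the square root behaves like $z$ at infinity. Recall that $\int\omega(dv)/(z-v)=1/\sqrt{(z-a')(z-a)}$.

By (3.1), $zg(z)\to\alpha$ as $z\to\infty$. On $(a',a)$, the boundary values of $g$ are $I'(x)\mp i\pi\rho(x)$, where
$$\rho(x):=\frac{\sqrt{(x-a')(a-x)}}\pi\int\frac{I'(x)-I'(v)}{x-v}\,\omega(dv).$$
So $g$ is the Cauchy transform of the bounded positive density $\rho$, which has mass $\alpha$. For real $z\notin[a',a]$, $g(z)$ is an average of values of $I'$, and so lies strictly between $I'(a')$ and $I'(a)$.

Hence, for a suitable constant $c_0$, the continuous function $U(z):=\int\ln|z-v|\,\rho(v)\,dv-c_0$ satisfies
$$U=I\ \text{ on }[a',a],\qquad U<I\ \text{ on }\mathbb R\setminus[a',a].$$

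*Step 2: a norm comparison.* We show that, uniformly over nonzero real polynomials $f$ of degree less than $m$,
$$\|f\|:=\max_{[a',a]}f^2e^{-nI}\le e^{o(n)}\,\mathsf Ef(Z/n)^2.\tag{4.8}$$
For non-lattice $X_1$, Petrov's uniform version [10] of the Bahadur–Rao formula states that
$$\mathsf P(Z\ge nx)\sim\frac{\sqrt{I''(x)}}{I'(x)\sqrt{2\pi n}}\,e^{-nI(x)}$$
uniformly on compact subsets of $\mathcal A\cap(0,\infty)$. Apply it to $Z$ and $-Z$ and take differences. For each fixed $\delta>0$, this gives
$$\mathsf P(nx\le Z\le nx+\delta)=e^{-nI(x)+o(n)}$$
uniformly on compact subsets of $\mathcal A\setminus\{0\}$.

Fix a small $\theta>0$. Let $J\subseteq[a',a]$ be a closed interval of length $\theta$ containing a point where $\|f\|$ is attained, and let $\eta:=(1-\sqrt\theta)/(1+\sqrt\theta)$. By the Remez inequality [4, Theorem 5.1.1], a polynomial of degree $j$ that is bounded in absolute value by $1$ on a subset of $J$ of relative measure $1-\theta$ is bounded by $\eta^{-j}$ on $J$.

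So the set $\{x\in J\colon|f(x)|\ge\eta^m\max_J|f|\}$ has measure at least $\theta^2$. It consists of at most $2m$ intervals. After the removal of $(-\theta^2/4,\theta^2/4)$, it therefore still contains an interval of length $\delta/n$, where $\delta>0$ depends only on $\theta$ and $\alpha$. Thus, with $C:=\max_{[a',a]}|I'|$,
$$\mathsf Ef(Z/n)^2\ge\eta^{2m}e^{-C\theta n-o(n)}\|f\|.$$
Since $\theta$ is arbitrarily small, (4.8) follows.

*Step 3: the growth of $K_m$.* We show that
$$n^{-1}\ln K_m(nx)\to U(x)\quad\text{locally uniformly in }x>a.\tag{4.9}$$
Recall that $K_m(nx)$ is the maximum of $f(x)^2/\mathsf Ef(Z/n)^2$ over nonzero real polynomials $f$ of degree less than $m$.

For such $f$, the function $2\ln|f|-nU$ is subharmonic off $[a',a]$. It is bounded above near infinity, since $2(m-1)\le\alpha n$. By the maximum principle, $f(x)^2\le\|f\|e^{nU(x)}$. Together with (4.8), this gives the upper bound in (4.9).

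For the lower bound, let $f$ be monic, with zeros at the $j/m$-quantiles of $\rho/\alpha$ for $j=1,\dots,m-1$. Then $(2/n)\ln|f|\to U+c_0$ locally uniformly off $[a',a]$. Moreover, $(2/n)\ln|f|\le U+c_0+o(1)$ uniformly on $\mathbb R$. On compact sets this follows by truncating the logarithm from below, since $\rho$ is bounded. Near infinity it follows from $2(m-1)\le\alpha n$.

The function $U$ is continuous and grows logarithmically, so $\mathsf Ee^{2nU(Z/n)}\le e^{O(n)}$. Cramér's theorem and Varadhan's lemma [5, Theorem 4.3.1] therefore give
$$n^{-1}\ln\mathsf Ee^{nU(Z/n)}\to\sup(U-I)=0.$$
Hence $\mathsf Ef(Z/n)^2\le e^{nc_0+o(n)}$, which proves (4.9).

*Step 4: the largest zero.* Fix a positive $x\in\mathcal A\setminus\{a\}$. Lemma 4.6, applied to the regular sequence $(Z,nx)$ with $s=1$, provides indices $m'$ with $\xi_{m'}=nx+O(\sqrt n)$.

Suppose that $x>a$. By (4.1) and Lemma 4.1, $K_{m'}(\xi_{m'})\ge e^{nI(x)+o(n)}$. By (4.9) and $U(x)<I(x)$, this exceeds $K_m(\xi_{m'})$ for large $n$. So $m<m'$, and $\limsup\xi_m/n\le x$.

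Suppose that $x<a$. In the original scale, Lemma 4.5 gives
$$K_{m'}(nv)\le\exp\{n(I(x)+I'(x)(v-x))\}$$
for $v\ge x$ and large $n$. By strict convexity, $I(x)+I'(x)(v-x)<U(v)$ at $v=a$, and hence at some $v>a$. So (4.9) shows that $m>m'$ for large $n$, and $\liminf\xi_m/n\ge x$.

This proves (4.7). $\square$

**Proof of Proposition 3.2.** By scaling, let $\sigma=1$. Consider any sequence of parameters with $\tau\to\infty$. Let $d:=\sqrt{1+by}=1+b\tau/2$, and note that $y=\tau+b\tau^2/4$. The formulas below are read by continuity at $b=0$.

We have $\lambda_*=(2/b)\ln d$, and so $\lambda_*d\ge\tau$. The logarithm of the second expression in (2.2) is $(e^{\beta u}-1-\beta u)/\beta^2$, where $\beta:=b/d\le2/\tau$. Hence the sequence is regular.

The $\pi_j$ are rescaled Charlier polynomials, or Hermite polynomials if $b=0$, and they satisfy
$$\pi_{j+1}(x)=(x-jb)\pi_j(x)-j\pi_{j-1}(x).$$
So $\xi_m$ is the largest eigenvalue of the Jacobi matrix with diagonal $0,b,\dots,(m-1)b$ and off-diagonal $\sqrt1,\dots,\sqrt{m-1}$.

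Bound this eigenvalue above by the largest row sum. Bound it below by the Rayleigh quotient of the vector $(\sin\frac{\pi i}{\ell+1})_{i=1}^\ell$, placed in the last $\ell:=\lceil m^{1/3}\rceil$ coordinates. This gives
$$(m-\ell)b+2\sqrt{m-\ell}\,\cos\frac\pi{\ell+1}\le\xi_m\le mb+2\sqrt m.$$
Thus $\xi_m=2\sqrt m+bm+o(1+b\sqrt m)$ as $m\to\infty$, uniformly in $b$.

For any $s>0$, we can choose $m$ so that $\tau-2\sqrt m\to s$. Then
$$y-\xi_m=(\tau-2\sqrt m)\Big(1+\frac{b(\tau+2\sqrt m)}4\Big)+o(d)=(s+o(1))\,d,$$
and Theorem 2.3 gives $P_{2m-1}(y)/Q(y)\to\Psi(s)$. Uniformity in $k$ follows from monotonicity in $k$ and Remark 2.4, as at the end of the proof of Theorem 2.3. $\square$

**Proof of Proposition 3.3.** Let $\psi(u):=e^u-1-u\ge0$.

For $Y\in\mathcal Y_1$, Fatou's lemma applied to $\psi(\lambda Y)/\lambda^2$ as $\lambda\downarrow0$ gives $\mathsf EY^2\le\sigma^2$. So $P_1(y)\le\sigma^2/(\sigma^2+y^2)$ by Cantelli's inequality. The zero-mean r.v. with values $y$ and $-\sigma^2/y$ attains Cantelli's bound. If $y\le b$, this r.v. satisfies (1.1), because $\psi(u)/u^2$ increases in $u$. This proves (I).

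Now let $y\ge b$. For $m=1$, we have $K=1$ and $r(\lambda)=(M(\lambda)-1)/\psi(\lambda y)$. Define $\lambda_1>0$ by $M(\lambda_1)=e$, and let $p:=Q(y)/e$. Then $p\le e^{-\lambda_1y}$ and $p\le1/e$.

The ratio $\psi(\lambda b)/\psi(\lambda y)$ is nonincreasing in $\lambda>0$, since the ratios $(b/y)^j$ of the Taylor coefficients are nonincreasing. So, for $\lambda\le\lambda_1$,
$$r(\lambda)\ge\frac{\ln M(\lambda)}{\psi(\lambda y)}\ge\frac1{\psi(\lambda_1y)}\ge\frac1{e^{\lambda_1y}-1}\ge\frac p{1-p}.$$
For $\lambda\ge\lambda_1$,
$$r(\lambda)\ge(1-1/e)\,Q(y)=(e-1)p\ge\frac p{1-p}.$$
Hence $q\ge p/(1-p)$, and (2.1) gives $P_1(y)\ge p$.

Finally, take $y=b$ and let $x:=b^2/\sigma^2\to\infty$. By (I), $P_1(y)/Q(y)=(1+x)^{1/x}/e\to1/e$. $\square$

## References

1. N. I. Akhiezer. *The Classical Moment Problem*. Oliver & Boyd, 1965.
2. I. Benjamini, O. Gurel-Gurevich, and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
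3. V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.*, 32:1650–1673, 2004.
4. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
5. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
6. S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.
7. B. Light. Concentration inequalities using higher moments information. arXiv:2006.05130.
8. B. G. Lindsay and P. Basak. Moments determine the tail of a distribution (but not much else). *Amer. Statist.*, 54:248–251, 2000.
9. H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? *Constr. Approx.*, 1:71–91, 1985.
10. V. V. Petrov. On the probabilities of large deviations for sums of independent random variables. *Theory Probab. Appl.*, 10:287–298, 1965.
11. T. K. Philips and R. Nelson. The moment bound is tighter than Chernoff's bound for positive tail probabilities. *Amer. Statist.*, 49:175–178, 1995.
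12. I. Pinelis. Exact converses to a reverse AM–GM inequality, with applications to sums of independent random variables and (super)martingales. arXiv:2103.15740.
13. I. Pinelis. On the Bennett–Hoeffding inequality. arXiv:0902.4058.
14. Y. Polyanskiy and Y. Wu. Note on approximating the Laplace transform of a Gaussian on a complex disk. arXiv:2008.13372.
15. E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
16. G. Szegő. *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.
17. M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 31:689–702, 1995.
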